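# Two-step inertia alone attains the optimal residual rate for monotone Lipschitz-type equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that a second inertial term can change the order of convergence of the subgradient extragradient method. We consider solvable monotone equilibrium problems with Lipschitz-type bifunctions in a real Hilbert space. The step size and the relaxation parameter are fixed, and no anchor, viscosity or correction term is used. We construct one sequence of two-step inertial coefficients in $[-1,0]$, independent of the problem, for which the iterates converge weakly and the best residual among the first $N$ iterations is $O(1/N)$. No number of inertial terms gives a better order. In contrast, one-step inertia cannot improve the worst-case order $N^{-1/2}$ if its coefficients are all nonnegative, or all lie in $[-1,\tau]$ with $\tau<1$, even when they are chosen adaptively. Under an error bound with known constant $\kappa$, the corresponding complexities are of order $\kappa\log(1/\varepsilon)$ and $\kappa^2\log(1/\varepsilon)$. The separation of residual rates also holds for the proximal point algorithm. The constants in the upper bounds are large and have not been optimized.

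*Key words and phrases:* equilibrium problem, monotone bifunction, two-step inertial method, subgradient extragradient method, optimal convergence rate.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f:H\times H\to\mathbb R$. The equilibrium problem of Blum and Oettli [4] asks for $x^*\in C$ such that

$$f(x^*,y)\ge 0,\quad\forall y\in C. \tag{1.1}$$

Its solution set is denoted by $EP(f,C)$. Convex minimization, saddle point problems, variational inequalities and Nash equilibrium problems can all be written in this form.

For Lipschitz-type bifunctions, Tran et al. [21] solved (1.1) by an extragradient method, and Hieu [10] replaced the feasible set of its second subproblem by a half-space. Write $T$ for one step of such a method, or of the proximal point method. Following Alvarez and Attouch [2], many authors apply $T$ at an extrapolated point:

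$$w_k=x_k+\theta_k(x_k-x_{k-1}),\qquad x_{k+1}=Tw_k. \tag{1.2}$$

Poon and Liang [18] observed that this one-step inertia can fail when the iterates spiral, and that a longer memory can help. In 2022, Iyiola and Shehu [11] studied the two-step scheme

$$w_k=x_k+\theta_k(x_k-x_{k-1})+\delta_k(x_{k-1}-x_{k-2}),\qquad x_{k+1}=Tw_k \tag{1.3}$$

for resolvents, with a nonpositive second coefficient. They obtained weak convergence and the rate $O(1/N)$ for the squared residual, which is the rate available without inertia. Many variants have followed; see, for example, [17].

In 2025, Khonchaliew et al. [12] combined two-step inertia with the subgradient extragradient and viscosity methods and proved strong convergence for pseudomonotone bifunctions. Their experiments favor two inertial terms over one. Their proof, however, treats both terms as vanishing perturbations, and they leave the rate of convergence for future work. This raises the following question.

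*Can two-step inertia achieve a rate that one-step inertia cannot?*

Other devices are known to improve the residual rate from $N^{-1/2}$ to $N^{-1}$. Halpern and viscosity iterations do so for nonexpansive mappings [14, 19], and anchored extragradient methods do so for monotone Lipschitz operators [1, 5, 23]. Kim's accelerated proximal point method [13] uses a correction term containing an earlier extrapolated point. The order $N^{-1}$ is optimal [16], while Krasnosel'skii–Mann iterations remain at $N^{-1/2}$ [9]. Step size schedules for min-max problems are studied in [22]. None of these accelerated methods has the form (1.3) with a fixed $T$. In (1.3), every new stored point has passed through $T$ and is forgotten three iterations later, so no fixed anchor can be kept.

In this paper, we answer the question for monotone problems. To isolate the effect of inertia, we remove the viscosity term from the algorithm of [12] and fix its step size and relaxation parameter. We then determine the best worst-case order of the smallest residual in $N$ iterations:

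| Inertial terms | Allowed coefficients | Optimal order |
|---|---|---|
| one | all in $[-1,\tau]$, where $0\le\tau<1$ | $N^{-1/2}$ |
| one | all in $[0,\infty)$ | $N^{-1/2}$ |
| **two** | **in $[-1,0]$, fixed in advance** | $N^{-1}$ |
| two or more | arbitrary | $N^{-1}$ |

The main result is the upper bound in the third row (Theorem 3.1). It holds for nonlinear, nonsmooth and constrained problems. Our coefficients are nonpositive, unlike those of [12], and make $w_k$ a convex combination of three iterates. The method is therefore a mean value iteration in the sense of Mann [15]; see also [6].

The idea is that three stored iterates can carry two trajectories, one advancing twice as fast as the other. The slow trajectory then serves as a moving anchor for the fast one. The difficulty is that this anchor moves at a speed comparable to that of the fast trajectory. We control it by two estimates whose leading constants match, so that they can be repeated over arbitrarily many time scales with a bounded total loss.

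Section 2 collects preliminary facts. Section 3 presents the algorithm and proves its rate. Section 4 gives the examples that establish the lower bounds.

## 2. Preliminaries

For $x,y\in H$ and $\gamma\in\mathbb R$, we have

$$\|(1-\gamma)x+\gamma y\|^2=(1-\gamma)\|x\|^2+\gamma\|y\|^2-\gamma(1-\gamma)\|x-y\|^2. \tag{2.1}$$

We write $\partial_2f(x,y)$ for the subdifferential of $f(x,\cdot)$ at $y$, and $N_C$ for the normal cone of $C$.

**Definition 2.1.** A bifunction $f$ is

(i) *monotone on $C$* if $f(x,y)+f(y,x)\le0$ for all $x,y\in C$;

(ii) *Lipschitz-type on $H$ with constant $c>0$* if
$$f(x,z)-f(x,y)-f(y,z)\le c\left(\|x-y\|^2+\|y-z\|^2\right),\quad\forall x,y,z\in H.$$

**Lemma 2.1** ([4, 7]). *Let $f$ be monotone on $C$ with $f(x,x)=0$ on $C$. Suppose that, for $x,y\in C$, the function $f(x,\cdot)$ is convex and lower semicontinuous, and $f(\cdot,y)$ is upper semicontinuous on every segment of $C$. Define*
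$$Aq=\{u\in H: f(q,y)\ge\langle u,y-q\rangle,\ \forall y\in C\}$$
*for $q\in C$, and $Aq=\emptyset$ otherwise. Then $A$ is monotone and $I+sA$ is onto for every $s>0$. Thus $A$ is maximal monotone, and $A^{-1}0=EP(f,C)$.*

Let $B$ be maximal monotone, and put

$$J=(I+B)^{-1},\qquad \rho(q)=\|q-Jq\|.$$

The mappings $J$ and $I-J$ are firmly nonexpansive [3]. Hence $\rho$ is $1$-Lipschitz, $\rho(Jq)\le\rho(q)$, and

$$\|J^iq-J^jq\|\le|i-j|\,\rho(q),\quad\forall i,j\ge0. \tag{2.2}$$

The next lemma is an approximate converse of (2.2).

**Lemma 2.2.** *Let $z\in H$, $\Lambda>0$, let $L\ge2$ be an integer, and put $D_j=\|z-J^jz\|$. There are $q\in H$ and $v\ge0$ such that $\rho(q)\le v$, $\|z-q\|=\Lambda v$, and*

$$v\Big(\sum_{j=0}^{L-1}j^2\Big)^{1/2}\le\Big(1+\frac L\Lambda\Big)\Big(\sum_{j=0}^{L-1}D_j^2\Big)^{1/2}.$$

*Proof.* Let $q=(I+\Lambda B)^{-1}z$, $u=(z-q)/\Lambda\in Bq$ and $v=\|u\|$. Since $q=J(q+u)$, we have $\rho(q)\le v$. We may assume that $v>0$.

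Put $z^i=J^iz$. Since $z^{i-1}-z^i\in Bz^i$, monotonicity gives

$$\tfrac12\|z^{i-1}-q\|^2-\tfrac12\|z^i-q\|^2\ge\langle z^{i-1}-z^i,z^i-q\rangle\ge\langle u,z^i-q\rangle\ge\Lambda v^2-vD_i.$$

The sum of the left-hand sides over $i=1,\dots,j$ is at most $\langle z-q,z-z^j\rangle\le\Lambda vD_j$. Therefore, for $j<L$,

$$jv\le D_j+\frac1\Lambda\sum_{i=1}^jD_i\le D_j+\frac{\sqrt L}{\Lambda}\Big(\sum_{i=0}^{L-1}D_i^2\Big)^{1/2}.$$

Taking Euclidean norms over $j=0,\dots,L-1$ completes the proof. $\square$

We also use the following consequence of Opial's lemma and the demiclosedness principle.

**Lemma 2.3** ([3]). *Suppose that $B^{-1}0\ne\emptyset$, that $\rho(x_k)\to0$, and that $\lim_k\|x_k-p\|$ exists for each $p\in B^{-1}0$. Then $\{x_k\}$ converges weakly to a point of $B^{-1}0$.*

## 3. Main results

We assume that $Z:=EP(f,C)$ is nonempty and that $f$ satisfies the following conditions:

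- (A1) $f(\cdot,y)$ is upper semicontinuous on every segment of $C$, for each $y\in C$;
- (A2) $f(x,\cdot)$ is convex and lower semicontinuous on $H$, for each $x\in H$;
- (A3) $f$ is monotone on $C$;
- (A4) $f$ is Lipschitz-type on $H$ with constant $c$.

Conditions (A3) and (A4) give $f(x,x)=0$ on $C$, so Lemma 2.1 applies.

We first define the inertial coefficients. Lists of pairs $(\theta,\delta)$ are read from left to right, and an exponent denotes repetition. For integers $m\ge2$ and $W\ge m^{24}$, put

$$L=\lceil 3W/m^4\rceil,\qquad \gamma=\frac1{m^4L},\qquad n=m^{12}. \tag{3.1}$$

A *block* is the list

$$(0,0)^{nL}\quad(0,0)(-1,0)(-\gamma,0)\quad\big[(-1,-1)(-1,0)(-\gamma,0)\big]^{L-1}. \tag{3.2}$$

It consists of $nL$ *waiting steps* followed by $L$ *rounds* of three steps. The *stage* $\mathcal S(W,m)$ consists of $n$ such blocks. If $W<m^{24}$, we let $\mathcal S(W,m)$ be empty.

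For $t\ge0$, the *epoch* $\mathcal E_t$ consists of the stages

$$\mathcal S\big(2^{2t-i},(i+2)^2\big),\qquad i=0,1,\dots,t-1,$$

followed by $4^t$ *final steps* with coefficients $(0,0)$.

---

**Algorithm: Scheduled Two-step Inertial Subgradient Extragradient Algorithm (Two-step SISE Algorithm)**

**Initialization.** Choose $\beta\in[0,1)$ and $\lambda>0$ with $\mu:=2\lambda c<1$. Let $\{(\theta_k,\delta_k)\}_{k\ge1}$ be the list $\mathcal E_0\mathcal E_1\mathcal E_2\cdots$. Pick $x_{-1}=x_0=x_1\in H$ and set $k=1$.

**Step 1.** Compute $w_k=x_k+\theta_k(x_k-x_{k-1})+\delta_k(x_{k-1}-x_{k-2})$.

**Step 2.** Compute $y_k=\arg\min\{\lambda f(w_k,y)+\frac12\|y-w_k\|^2:y\in C\}$.

**Step 3.** Take $g_k\in\partial_2f(w_k,y_k)$ with $w_k-\lambda g_k-y_k\in N_C(y_k)$, and set
$$T_k=\{z\in H:\langle w_k-\lambda g_k-y_k,z-y_k\rangle\le0\}.$$

**Step 4.** Compute $z_k=\arg\min\{\lambda f(y_k,y)+\frac12\|y-w_k\|^2:y\in T_k\}$.

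**Step 5.** Set $x_{k+1}=\beta w_k+(1-\beta)z_k$, increase $k$ by one, and return to Step 1.

---

The *residual* of iteration $k$ is

$$r_k=\left(\|w_k-y_k\|^2+\|y_k-z_k\|^2\right)^{1/2}.$$

It dominates the usual stopping quantity $\|w_k-y_k\|$, which vanishes exactly when $w_k\in Z$.

**Remark 3.1.** (i) By (A2), $f(w_k,\cdot)$ is continuous. The vector $g_k$ therefore exists, by the optimality condition of Step 2.

(ii) All coefficients satisfy $-1\le\theta_k\le\delta_k\le0$. Hence
$$w_k=(1+\theta_k)x_k+(\delta_k-\theta_k)x_{k-1}-\delta_kx_{k-2}$$
is a convex combination.

(iii) Write $w\mapsto x^+$ for one application of Steps 2–5. Let $o$ be the iterate reached after the waiting steps of a block, and put $a_0=b_0=o$. Round $\ell$ computes, in this order,

$$a_{\ell-1}\mapsto a_\ell,\qquad b_{2\ell-2}\mapsto b_{2\ell-1},\qquad (1-\gamma)b_{2\ell-1}+\gamma a_\ell\mapsto b_{2\ell}. \tag{3.3}$$

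This follows from (3.2) by induction, since the three stored iterates after round $\ell$ are $a_\ell,b_{2\ell-1},b_{2\ell}$. The output of the block is $b_{2L}$, and the next block uses no earlier iterate.

From now on, $J$ and $\rho$ refer to $B=(1-\beta)\lambda A$. We put

$$\eta=(1-\beta)(1-\mu),\qquad K=2/\eta.$$

The letter $M$ denotes a positive constant that depends only on $\eta$ and may change between occurrences.

**Lemma 3.1.** *If a step $w\mapsto x^+$ has residual $r$, then*

$$\|x^+-Jq\|^2\le\|w-q\|^2-\eta r^2-\rho(q)^2+2r\rho(q),\quad\forall q\in H. \tag{3.4}$$

*Proof.* This is a variant of the standard extragradient estimate [12, Lemma 3.6], in the spirit of [20]. The details are in the Appendix. $\square$

Inequality (3.4) is the only property of Steps 2–5 used in the proof of the main theorem. By Young's inequality, it implies

$$\|x^+-Jq\|^2+\tfrac\eta2r^2\le\|w-q\|^2+K\rho(q)^2, \tag{3.5}$$

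$$\|x^+-Jq\|^2+\tfrac12\rho(q)^2\le\|w-q\|^2+2r^2. \tag{3.6}$$

For $p\in Z$, it gives

$$\|x^+-p\|^2+\eta r^2\le\|w-p\|^2. \tag{3.7}$$

In the next three lemmas, fix a nonempty stage $\mathcal S(W,m)$. Let $S=n(n+3)L$ be its number of steps, and put

$$\sigma^2=\gamma\sum_{j=0}^{L-1}j^2=\frac{(L-1)(2L-1)}{6m^4}.$$

We have $L\ge3m^{20}$, $3W\le m^4L\le4W$, $L/(3m^2)\le\sigma\le L/m^2$ and $S\le2m^{24}L$. Consequently,

$$W\le\sigma\sqrt n\le4W,\qquad \max\{\sigma,\sqrt S\}\le m^2L\le\frac{4W}{m^2},\qquad S\le8m^{20}W. \tag{3.8}$$

For a block written as in (3.3), let $d_\ell=\|b_{2\ell-1}-a_\ell\|$, and let $\hat r_j$ be the residual of the step that produces $b_j$. The *dissipation* of the block is

$$\Delta=(1-m^{-4})\Big(\gamma\sum_{\ell=1}^Ld_\ell^2+\frac\eta2\sum_{j=1}^{2L}\hat r_j^2\Big). \tag{3.9}$$

We first compare the iterates with an arbitrary orbit of $J$. Random variables serve only to record the weights of convex combinations, as in the analysis of Krasnosel'skii–Mann iterations in [8].

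**Lemma 3.2.** *Suppose that $j$ consecutive blocks of the stage, $0\le j\le n$, lead from $x$ to $x'$ and have dissipations $\Delta_1,\dots,\Delta_j$. For every $q\in H$ there is $q'\in H$ with $\rho(q')\le\rho(q)$ and*

$$\|x'-q'\|^2+\sum_{i=1}^j\Delta_i\le\Big(\|x-q\|+\rho(q)\Big(\sigma\sqrt j+\frac{MW}{m^2}\Big)\Big)^2. \tag{3.10}$$

*Proof.* For $j=0$, take $q'=q$. Let $j\ge1$. Put $v=\rho(q)$ and, for integers $s\ge0$, put $q_s=J^sq$ and $\varphi_y(s)=\|y-q_s\|^2$. By (3.5), every step satisfies

$$\varphi_{x^+}(s+1)+\tfrac\eta2r^2\le\varphi_w(s)+Kv^2. \tag{3.11}$$

Consider one block and fix $s\ge0$. Applying (3.11) along $a_0,\dots,a_\ell$ gives

$$\varphi_{a_\ell}(s+2\ell-1)\le\varphi_o(s+\ell-1)+\ell Kv^2.$$

Put $U_\ell=\varphi_{b_{2\ell}}(s+2\ell)$. Apply (3.11) to the last two steps of round $\ell$, and apply (2.1) to the convex combination in (3.3). Since $\gamma\ell\le1$, we obtain

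$$U_\ell+(1-\gamma)\Big(\gamma d_\ell^2+\frac\eta2\big(\hat r_{2\ell-1}^2+\hat r_{2\ell}^2\big)\Big)\le(1-\gamma)U_{\ell-1}+\gamma\varphi_o(s+\ell-1)+3Kv^2.$$

Multiply by $(1-\gamma)^{L-\ell}$ and sum over $\ell$. Since $(1-\gamma)^L\ge1-m^{-4}$, this yields

$$\varphi_{b_{2L}}(s+2L)+\Delta\le\mathbb E\,\varphi_o(s+\xi)+3LKv^2. \tag{3.12}$$

Here the law of $\xi$ places mass $\gamma(1-\gamma)^{L-\ell}$ at $\ell-1$ for $1\le\ell\le L$, and the remaining mass $(1-\gamma)^L$ at $0$. In particular,

$$0\le\xi<L,\qquad \operatorname{Var}\xi\le\mathbb E\xi^2\le\sigma^2.$$

Now let $o$ denote the point reached after the waiting steps of the *first* block, and let $X$ be a sum of $j$ independent copies of $\xi$. Inequality (3.12) holds for every $s\ge0$, and the dissipations do not depend on $s$. We may therefore apply it successively to all $j$ blocks, using (3.11) for the waiting steps between them. For every $s\ge0$, we get

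$$\varphi_{x'}(s')+\sum_{i=1}^j\Delta_i\le\mathbb E\,\varphi_o(s+X)+SKv^2, \tag{3.13}$$

where $s'=s+2Lj+(j-1)nL$.

Choose $s=nL-\lfloor\mathbb EX\rfloor$, which is nonnegative, and put $q'=q_{s'}$. The first $nL$ waiting steps give $\|o-q_{nL}\|\le\|x-q\|+v\sqrt{SK}$. Hence, by (2.2),

$$\|o-q_{s+X}\|\le\|x-q\|+v\sqrt{SK}+v+v|X-\mathbb EX|.$$

Since $\operatorname{Var}X\le j\sigma^2$, Minkowski's inequality bounds the right-hand side of (3.13) by

$$\big(\|x-q\|+v\sigma\sqrt j+3v\sqrt{SK}\big)^2.$$

The conclusion follows from (3.8). $\square$

Thus a nearby orbit of speed $v$ allows an average dissipation of about $\sigma^2v^2$ per block. The next lemma is the converse, with the same leading constant.

**Lemma 3.3.** *Consider a block with dissipation $\Delta$, and put $o_j=J^jo$.*

*(i) For $0\le\ell\le L$ and $0\le j\le2L$, each of $\|a_\ell-o_\ell\|$, $\|b_j-o_j\|$ and $\rho(o)$ is at most $M\sqrt\Delta$.*

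*(ii) There is $q\in H$ such that*

$$\rho(q)\le\Big(1+\frac M{m^2}\Big)\frac{\sqrt\Delta}\sigma,\qquad\|b_{2L}-q\|\le\frac{MW}{m^2}\cdot\frac{\sqrt\Delta}\sigma.$$

*Proof.* (i) Put $e_j=\|b_j-o_j\|$, $h_{2\ell}=\gamma d_\ell$ and $h_{2\ell-1}=0$. The input of the step producing $b_j$ is at distance $h_j$ from $b_{j-1}$. So (3.6) gives

$$e_j^2+\tfrac12\rho(o_{j-1})^2\le(e_{j-1}+h_j)^2+2\hat r_j^2.$$

Define $G_j\ge0$ by

$$G_j^2=e_j^2+\frac12\sum_{i=0}^{j-1}\rho(o_i)^2+2\sum_{i=j+1}^{2L}\hat r_i^2.$$

The preceding inequality and $e_{j-1}\le G_{j-1}$ show that $G_j\le G_{j-1}+h_j$. By (3.9), the Cauchy–Schwarz inequality and $\gamma L\le1$,

$$G_j\le\Big(2\sum_{i=1}^{2L}\hat r_i^2\Big)^{1/2}+\gamma\sum_{\ell=1}^Ld_\ell\le M\sqrt\Delta.$$

This bounds $e_j$ and $\rho(o)$. Summing (3.5) along $a_0,\dots,a_\ell$ then gives

$$\|a_\ell-o_\ell\|^2\le K\sum_{i=0}^{\ell-1}\rho(o_i)^2\le2KG_\ell^2\le M\Delta.$$

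(ii) Let $z=o_{2L}$ and $D_j=\|z-J^jz\|$. For $0\le j<L$, nonexpansiveness of $J$ and part (i) give

$$D_j\le\|o_{j+1}-o_{2j+1}\|\le d_{j+1}+M\sqrt\Delta.$$

Since $\gamma L=m^{-4}$, it follows that

$$\Big(\gamma\sum_{j=0}^{L-1}D_j^2\Big)^{1/2}\le\Big(\frac{\Delta}{1-m^{-4}}\Big)^{1/2}+\frac{M\sqrt\Delta}{m^2}\le\Big(1+\frac M{m^2}\Big)\sqrt\Delta.$$

Lemma 2.2 with $\Lambda=m^2L$ now provides $q$ and $v$ with

$$\rho(q)\le v\le\Big(1+\frac M{m^2}\Big)\frac{\sqrt\Delta}{\sigma},\qquad\|b_{2L}-q\|\le M\sqrt\Delta+m^2Lv.$$

By (3.8), both $\sigma$ and $m^2L$ are at most $4W/m^2$. This proves (ii). $\square$

To measure progress, we use the following nonlinear version of the $K$-functional of interpolation theory:

$$V_W(x)=\inf_{q\in H}\Big\{\rho(q)+\frac{\|x-q\|}{W}\Big\}.$$

Clearly $V_W(x)\le\operatorname{dist}(x,Z)/W$ and $V_{W/2}(x)\le2V_W(x)$. Running a stage replaces the factor $2$ by $1+O(1/m)$.

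**Lemma 3.4.** *If the nonempty stage $\mathcal S(W,m)$ leads from $x$ to $x'$, then*

$$V_{W/2}(x')\le\Big(1+\frac Mm\Big)V_W(x).$$

*Proof.* Let $\Delta_*$ be the smallest dissipation among the $n$ blocks, and put $\nu=\sqrt{\Delta_*}/\sigma$. Lemma 3.2 with $j=n$ gives, for every $q\in H$,

$$\nu\sigma\sqrt n\le\|x-q\|+\rho(q)\Big(\sigma\sqrt n+\frac{MW}{m^2}\Big).$$

Since $\sigma\sqrt n\ge W$, we obtain

$$\nu\le\Big(1+\frac M{m^2}\Big)V_W(x). \tag{3.14}$$

Let $\bar x$ be the output of a block with dissipation $\Delta_*$. By Lemma 3.3, there is $\bar q$ with

$$\rho(\bar q)\le\Big(1+\frac M{m^2}\Big)\nu,\qquad\|\bar x-\bar q\|\le\frac{MW}{m^2}\,\nu.$$

Apply Lemma 3.2, with the point $\bar q$, to the $j$ blocks that follow $\bar x$. Each of them has dissipation at least $\nu^2\sigma^2$, and $\sigma\sqrt j\le4W$. We therefore obtain $q'$ with $\rho(q')\le\rho(\bar q)$ and

$$\|x'-q'\|^2\le\nu^2\Big(\sigma\sqrt j+\frac{MW}{m^2}\Big)^2-j\nu^2\sigma^2\le\frac{M\nu^2W^2}{m^2}.$$

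Consequently,

$$V_{W/2}(x')\le\rho(q')+\frac{2\|x'-q'\|}{W}\le\Big(1+\frac Mm\Big)\nu.$$

Combining this with (3.14) completes the proof. $\square$

**Lemma 3.5.** *There is an absolute constant $c_0$ such that $\mathcal E_t$ has at most $c_04^t$ steps. If $\mathcal E_t$ starts at $x$, then one of its final steps has residual at most $M4^{-t}\operatorname{dist}(x,Z)$.*

*Proof.* By (3.8), we may take $c_0=1+8\sum_{i\ge0}(i+2)^{40}2^{-i}$.

A stage of $\mathcal E_t$ can be empty only if $2^t<(t+1)^{48}$. The number of empty stages is therefore bounded by an absolute constant. Use $V_{W/2}\le2V_W$ for these stages and Lemma 3.4 for the others. The product $\prod_{i\ge0}(1+M/(i+2)^2)$ converges, so the point $x'$ reached after all $t$ stages satisfies

$$V_{2^t}(x')\le MV_{4^t}(x)\le M4^{-t}\operatorname{dist}(x,Z). \tag{3.15}$$

For any $q\in H$, summing (3.5) over the $4^t$ final steps, along the orbit of $q$, gives

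$$\frac1K\sum r_k^2\le\|x'-q\|^2+K4^t\rho(q)^2\le K4^t\Big(\rho(q)+\frac{\|x'-q\|}{2^t}\Big)^2.$$

The smallest of these residuals is thus at most $KV_{2^t}(x')$, and (3.15) completes the proof. $\square$

We can now prove the main theorem.

**Theorem 3.1.** *Let $f$ satisfy (A1)–(A4), and suppose that $EP(f,C)\neq\emptyset$. Then the sequence $\{x_k\}$ generated by the Two-step SISE Algorithm converges weakly to a point of $EP(f,C)$, and*

$$\min_{1\le k\le N}r_k\le\frac{M\operatorname{dist}(x_1,EP(f,C))}{N},\quad\forall N\ge1, \tag{3.16}$$

*where $M$ depends only on $(1-\beta)(1-2\lambda c)$.*

*Proof.* By (3.7) and Remark 3.1(ii), we have $\|x_k-p\|\le\|x_1-p\|$ for all $k$ and all $p\in Z$.

Let $\mathcal E_t$ be the last epoch completed within $N$ steps. It exists because $\mathcal E_0$ has one step. Then $N\le c_0\sum_{i=0}^{t+1}4^i\le6c_04^t$, and (3.16) follows from Lemma 3.5.

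It remains to prove weak convergence. Call an iterate *principal* if it is $x_1$, the output of a waiting or final step, or the output of a block. Fix $p\in Z$. By (3.7), a waiting or final step decreases the squared distance to $p$ by at least $\eta r^2$. By (3.12) with $q=p$, the rounds of a block together decrease it by at least $\Delta$. Hence the distances from the principal iterates to $p$ converge, the residuals of the waiting and final steps tend to zero, and the dissipations tend to zero.

Taking $q=w$ in (3.4) gives $\rho(w)\le2r$ and $\|x^+-Jw\|\le r$, so that $\rho(x^+)\le3r$. Thus $\rho$ tends to zero along the outputs of the waiting and final steps.

By Lemma 3.3(i), an iterate $x_k$ produced in a round lies within $M\sqrt\Delta$ of some $o_j$ with $j\le2L$. Moreover, $\rho(o_j)\le M\sqrt\Delta$ and

$$\|b_{2L}-p\|-M\sqrt\Delta\le\|o_{2L}-p\|\le\|o_j-p\|\le\|o-p\|.$$

Both $o$ and $b_{2L}$ are principal. It follows that, along the whole sequence, $\rho(x_k)\to0$ and $\|x_k-p\|$ converges. Lemma 2.3 completes the proof. $\square$

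**Corollary 3.1.** *In the setting of Theorem 3.1, suppose that every step, with input $w$ and residual $r$, satisfies $\operatorname{dist}(w,Z)\le\kappa r$, where $\kappa\ge1$. There is a periodic sequence of two-step coefficients in $[-1,0]$, depending only on $\kappa$ and $\eta$, with the following property. For every $\varepsilon\in(0,\frac12]$, the algorithm with these coefficients reaches $\operatorname{dist}(x_k,Z)\le\varepsilon\operatorname{dist}(x_1,Z)$ within $M\kappa\log(1/\varepsilon)$ steps.*

*Proof.* Let $M_0\ge1$ be a constant for which Lemma 3.5 holds. Repeat the epoch $\mathcal E_t$, where $t$ is the least integer with $4^t\ge2M_0\kappa$. In each repetition, the input of some final step is at most half as far from $Z$ as the starting point. By (3.7), the remaining final steps do not increase this distance. Each repetition has at most $8c_0M_0\kappa$ steps. $\square$

**Corollary 3.2.** *Let $B$ be any maximal monotone operator with $Z=B^{-1}0\ne\emptyset$. Run (1.3) with $T=(I+B)^{-1}$, $x_{-1}=x_0=x_1$ and the coefficients $\mathcal E_0\mathcal E_1\cdots$. Then $\{x_k\}$ converges weakly to a zero of $B$, and $r_k=\|w_k-x_{k+1}\|$ satisfies*
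$$\min_{1\le k\le N}r_k\le\frac{M\operatorname{dist}(x_1,Z)}N$$
*with an absolute constant $M$. If $N$ is prescribed and the unfinished epoch is replaced by pairs $(0,0)$, then the last iterate satisfies*
$$\operatorname{dist}(0,Bx_{N+1})\le\frac{M\operatorname{dist}(x_1,Z)}N.$$

*Proof.* Firm nonexpansiveness gives $\|Jw-Jq\|^2\le\|w-q\|^2-(\rho(w)-\rho(q))^2$. This is (3.4) with $\eta=1$ and $r=\rho(w)$, so the preceding proofs apply. For the last assertion, note that $r_k$ is nonincreasing along consecutive steps without inertia and that $w_N-x_{N+1}\in Bx_{N+1}$. $\square$

**Remark 3.2.** The constant $c$ need not be known. Fix $\mu\in(0,1)$ and an initial step size $\lambda_1$. The proof of Lemma 3.1 uses the relation between $\lambda$ and $c$ only through the test

$$2\lambda\,[f(w_k,z_k)-f(w_k,y_k)-f(y_k,z_k)]\le\mu r_k^2.$$

Whenever it fails, halve $\lambda$ and restart from $x_1$. There are at most $D=\max\{0,\lceil\log_2(2c\lambda_1/\mu)\rceil\}$ failures. Among $N$ steps, some run therefore has at least $(N-D)/(D+1)$ accepted steps, and the rate $O(1/N)$ is preserved.

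## 4. Examples and lower bounds

Throughout this section, $c$, $\lambda$ and $\beta$ are fixed as in the algorithm, $x_{-1}=x_0=x_1$, and $R=\operatorname{dist}(x_1,Z)$. Only the inertial coefficients vary.

The first example shows the mechanism in the affine case, where a much simpler schedule suffices.

**Example 4.1.** Suppose that a step is an affine nonexpansive mapping $T$ with fixed point set $Z$. Start the rounds (3.3) at $o=x_1$, and use the weight $\gamma=1/\ell$ in round $\ell$. By induction,

$$a_\ell=T^\ell x_1,\qquad b_{2\ell}=\frac1\ell\sum_{j=\ell+1}^{2\ell}T^jx_1.$$

After $N=3\ell$ steps, we therefore have

$$\|b_{2\ell}-Tb_{2\ell}\|=\frac1\ell\|T^{\ell+1}x_1-T^{2\ell+1}x_1\|\le\frac{6R}{N}.$$

For the lower bounds we take $C=H$ and $f(x,y)=\langle Fx,y-x\rangle$, where $F$ is monotone and $2c$-Lipschitz. Such a bifunction satisfies (A1)–(A4). In this case $T_k=H$, $y_k=w_k-\lambda Fw_k$ and $z_k=w_k-\lambda Fy_k$.

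**Example 4.2.** Identify $H=\mathbb R^2$ with $\mathbb C$. Let $\lambda Fx=\mathrm i\omega x$ with $0<\omega\le\mu$, and let $x_1=1$. Then $Z=\{0\}$, $R=1$, $r_k\ge\omega|w_k|$, and

$$x_{k+1}=\zeta w_k,\qquad\zeta=1-h(\mathrm i\omega+\omega^2),\qquad h=1-\beta\in(0,1]. \tag{4.1}$$

Note that $1-2\omega^2\le|\zeta|^2\le1$.

**Theorem 4.1.** *Let $\delta_k=0$ for all $k$, and let $\{\theta_k\}$ be chosen by any rule, possibly depending on the problem and on the iterates. Suppose that either*

*(a) $\theta_k\ge0$ for all $k$, in which case put $\Gamma=1$; or*

*(b) $-1\le\theta_k\le\tau$ for all $k$, where $0\le\tau<1$, in which case put $\Gamma=\frac{1+\tau}{1-\tau}$.*

*If $\omega\le1/(24\Gamma^2)$ in Example 4.2, then*

$$|x_{k+1}|\ge\exp(-11\Gamma^3\omega^2k),\quad\forall k\ge0. \tag{4.2}$$

*In particular, for every $N\ge1$ there is a problem in $\mathbb R^2$ satisfying (A1)–(A4), with $R=1$, on which*

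$$\min_{1\le k\le N}r_k\ge\frac{\mu}{48\Gamma^2\sqrt N}. \tag{4.3}$$

*Proof.* Fix the coefficients that the rule produces on the example.

**Case (a).** We have $x_{k+1}=P_k(\zeta)$, where $P_0=1$, $P_1(X)=X$ and

$$P_k(X)=X\big((1+\theta_k)P_{k-1}(X)-\theta_kP_{k-2}(X)\big),\quad k\ge2.$$

Thus $P_k$ has degree $k$ and $P_k(1)=1$. Moreover, $P_k(s^2)=s^kQ_k(s)$, where $Q_0=1$, $Q_1=s$ and

$$Q_k=(1+\theta_k)sQ_{k-1}-\theta_kQ_{k-2}.$$

After division by the leading coefficients, this recurrence reads $\tilde Q_k=s\tilde Q_{k-1}-\alpha_k\tilde Q_{k-2}$ with $\alpha_k\ge0$. So $\tilde Q_k$ is the characteristic polynomial of a real symmetric tridiagonal matrix, and all zeros of $Q_k$ and $P_k$ are real.

Hence $P_k(\zeta)$ is a product of $k$ factors $1-g(\mathrm i\omega+\omega^2)$ with real numbers $g$. Each factor lies on a line at distance $(1+\omega^2)^{-1/2}$ from the origin. Therefore $|x_{k+1}|\ge(1+\omega^2)^{-k/2}$, which implies (4.2).

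**Case (b).** Let $u=\frac12\log\zeta$, with the principal logarithm. Then $|u|\le\omega$ and $|\operatorname{Re}u|\le\omega^2$.

For $|\theta|\le1$ and complex $s$ with $|s|\le1/8$, put $\psi_\theta(s)=\log(1+\theta-\theta e^{-s})$. We have $\psi_\theta(0)=0$, $\psi_\theta'(0)=\theta$ and

$$|\psi_\theta''(s)|=\frac{|\theta|(1+\theta)|e^{-s}|}{|1+\theta-\theta e^{-s}|^2}\le2(1+\theta).$$

Thus $|\psi_\theta(s)-\theta s|\le(1+\theta)|s|^2$.

We show by induction that $x_k=e^{s_k}x_{k-1}$ for numbers $s_k$ satisfying

$$|s_k-u|\le2\Gamma\omega,\qquad|\operatorname{Re}(s_k-u)|\le10\Gamma^3\omega^2. \tag{4.4}$$

This holds with $s_1=0$. If it holds for $k$, then $|s_k|\le3\Gamma\omega\le1/8$, and we may take $s_{k+1}=2u+\psi_{\theta_k}(s_k)$. Hence

$$s_{k+1}-u=\theta_k(s_k-u)+(1+\theta_k)(u+\epsilon_k),\qquad|\epsilon_k|\le9\Gamma^2\omega^2\le\omega.$$

Here $|u+\epsilon_k|\le2\omega$ and $|\operatorname{Re}(u+\epsilon_k)|\le10\Gamma^2\omega^2$. Since $1+\theta_k\le\Gamma(1-|\theta_k|)$ on $[-1,\tau]$, both bounds in (4.4) pass to $k+1$. It follows that $\operatorname{Re}s_k\ge-11\Gamma^3\omega^2$ for all $k$, which proves (4.2).

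Finally, take $\omega=\mu/(24\Gamma^2\sqrt N)$. In both cases $|w_k|\ge|x_{k+1}|\ge e^{-11/576}$ for $k\le N$, and (4.3) follows. $\square$

**Remark 4.1.** (i) Without inertia, (3.7) gives $\min_{k\le N}r_k\le R/\sqrt{\eta N}$. So the order in (4.3) is exact.

(ii) Example 4.2 satisfies the error bound of Corollary 3.1 with $\kappa=1/\omega$. For large $\kappa$, (4.2) shows that the one-step methods of Theorem 4.1 need at least $\kappa^2\log(1/\varepsilon)/(11\Gamma^3)$ steps. By (3.7), this order is attained without inertia.

(iii) The resolvent of $Bx=\mathrm i\omega x$ has the form (4.1) with $h=1/(1+\omega^2)$, and its residual is $\omega|w_k|/\sqrt{1+\omega^2}$. The same proof therefore gives (4.3), with $\mu=1$, for the one-step inertial proximal point algorithm.

The last example shows that further inertial terms cannot improve the order in Theorem 3.1. It adapts the construction of Park and Ryu [16].

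**Example 4.3.** Let $H=\mathbb R^{2N}$. Define an orthogonal matrix $U$ by $Ue_i=e_{i+1}$ for $i<2N$ and $Ue_{2N}=-e_1$, and put

$$Fx=c\big((I-U)x-2e_1\big),\qquad x_1=0.$$

Then $F$ is monotone and $2c$-Lipschitz. Its only zero is $(1,\dots,1)$, so $R=\sqrt{2N}$.

Let $w_k$ be any linear combination of $x_1,\dots,x_k$. By induction, $w_k$ lies in the span of $e_1,\dots,e_{2k-2}$. For $k\le N$, its last coordinate is zero, so the coordinates of $Fw_k$ sum to $-2c$. Consequently,

$$r_k\ge\lambda\|Fw_k\|\ge\frac{2\lambda c}{\sqrt{2N}}=\frac{\mu R}{2N},\quad1\le k\le N.$$

## 5. Conclusions

For monotone Lipschitz-type equilibrium problems, one universal sequence of two-step inertial coefficients gives the subgradient extragradient method the optimal best-iterate residual rate $O(1/N)$. With the same fixed underlying step, one-step inertia remains at order $N^{-1/2}$ in both coefficient ranges of Theorem 4.1. A third inertial term gives no further gain in order. The same separation holds for the proximal point algorithm.

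The constants of the general schedule are far too large for practical use, and a nonlinear schedule with constants close to those of Example 4.1 would be valuable. Theorem 4.1 also does not cover unrestricted real one-step coefficients, or step sizes and relaxation parameters that vary with $k$.

## Appendix

*Proof of Lemma 3.1.* We omit the index $k$ from $w_k,y_k,z_k,g_k$. Since $w-\lambda g-y\in N_C(y)$, we have $C\subset T_k$. Let $p\in C$. The optimality condition for $z$ gives

$$\langle w-z,z-p\rangle\ge\lambda\,[f(y,z)-f(y,p)].$$

Since $z\in T_k$ and $g\in\partial_2f(w,y)$,

$$\lambda\,[f(w,z)-f(w,y)]\ge\lambda\langle g,z-y\rangle\ge\langle w-y,z-y\rangle.$$

By (A4), $\lambda f(y,z)\ge\lambda[f(w,z)-f(w,y)]-\frac\mu2r^2$. Combining these three inequalities with the identities

$$2\langle w-z,z-p\rangle=\|w-p\|^2-\|w-z\|^2-\|z-p\|^2,\qquad2\langle w-y,z-y\rangle=r^2-\|w-z\|^2,$$

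we obtain

$$\|z-p\|^2\le\|w-p\|^2-(1-\mu)r^2+2\lambda f(y,p).$$

By convexity of the squared norm,

$$\|x^+-p\|^2\le\|w-p\|^2-\eta r^2+2(1-\beta)\lambda f(y,p).$$

Now let $q\in H$, $p=Jq$ and $u=q-p\in Bp$. By (A3) and the definition of $B$,

$$(1-\beta)\lambda f(y,p)\le-(1-\beta)\lambda f(p,y)\le-\langle u,y-p\rangle.$$

Therefore

$$\|x^+-Jq\|^2+\eta r^2\le\|w-p\|^2-2\langle u,y-p\rangle=\|w-q\|^2-\|u\|^2+2\langle u,w-y\rangle.$$

Since $\|u\|=\rho(q)$ and $\|w-y\|\le r$, this proves (3.4). $\square$
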